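# Gradient descent globally solves physical design problems without assumptions on its trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical design problem asks to minimize a convex function of some overlaps of a state $x\in\mathbb R^n$, subject to $(A+\mathrm{diag}(B\theta))x=b$. For one overlap, Trivedi proved that gradient descent approaches the global optimum in polynomially many steps, provided that its iterates avoid singular and resonant designs. We determine when this proviso can be dropped. In terms of Trivedi's exponents $(\alpha,\gamma)$, a non-resonant initial design suffices if $\gamma<2\alpha$, and there are counterexamples for every admissible $\gamma\ge 2\alpha$. We also reduce the number of steps from at least $n\log(1/\varepsilon)$ to $O(\log(1/\varepsilon))$. For Gaussian and Haar-random systems we prove convergence with high probability and with no assumption on the iterates. In these ensembles gradient descent can fit $n^{2-2\gamma}/\mathrm{polylog}(n)$ overlaps at once, and the exponent $2-2\gamma$ is optimal. In the Gaussian case this number is nearly linear in $n$.

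## I. Introduction

Many devices, in photonics and elsewhere, are designed by adjusting the diagonal of a linear operator until the resulting field takes prescribed values [2]. The field is a rational function of the design, so the cost is non-convex and has poles. Local methods nevertheless perform well. Dual bounds can certify this for a given instance and can guide the search [3, 4], but they do not predict that gradient descent will succeed.

The closest earlier work is that of Trivedi [1], whose convergence theorem is, to our knowledge, the strongest available for this model. It assumes that every iterate is nonsingular and has small fields. Deciding when this actually happens is the first open problem listed in [1]. General results on overparameterized systems [5, 6] do not settle it. They need control of the Jacobian on a Euclidean ball around the initial point, and here the hypotheses do not exclude poles from that ball. Montanari and Subag [7] treat linearly many random equations, but theirs are independent Gaussian processes, which have no poles.

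This paper strengthens the theorem of [1] in three ways. It widens the range of exponents and makes the rate independent of $n$. It locates the threshold at which the assumption on the trajectory becomes unnecessary. For random systems, it removes that assumption altogether and passes from one overlap to a nearly optimal number.

We compare gradient descent with its linearization, as in [1, 5, 6]. The main task is then to control individual entries of the fields along the trajectory. In statistical models this is usually done by leave-one-out arguments [8, 9]. For our random systems we instead combine a sign symmetry with concentration on the orthogonal group. Concentration for stable algorithms has been used before to prove hardness results (see [7]), and our induction over a fine time grid is modelled on proofs of local laws for random matrices [10].

## II. Notation

We write $\|\cdot\|_p$ for the $l^p$ norm and the matrix norm it induces, omitting $p$ when $p=2$. The Frobenius norm is $\|\cdot\|_F$, the largest modulus of an entry is $\|\cdot\|_{\max}$, and $\odot$ is the entrywise product.

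The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a=\Theta(b)$. Asymptotic bounds are uniform in the iteration number, and all statements concern sufficiently large $n$. We put $\ell=\log n$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\Omega(\ell^2)}$.

## III. Summary of results

We use the model of [1], extended to several overlaps.

**Definition 1.** A *design problem* consists of an invertible matrix $A\in\mathbb R^{n\times n}$, a selection matrix $B\in\mathbb R^{n\times m}$, a source $b\in\mathbb R^n$, an overlap matrix $C\in\mathbb R^{n\times k}$ and a cost $f:\mathbb R^k\to\mathbb R$. The cost is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\mu,L$ independent of $n$. Its minimum $f^*$ is attained at $h^*$. Set
$$G_\theta=(A+\mathrm{diag}(B\theta))^{-1},\qquad G=A^{-1},\qquad h(\theta)=C^{T}G_\theta b,\qquad F(\theta)=f(h(\theta)).$$
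*Gradient descent* is the iteration $\theta_0=0$, $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$. It *fails* if some $G_{\theta_t}$ does not exist.

Since $F\ge f^*$, convergence of the cost to $f^*$ implies global optimality. When $k=1$ we write $c$ for $C$, and then $\nabla h(\theta)=-B^T(G_\theta b\odot G_\theta^Tc)$.

**Definition 2.** A family of problems with $k=1$, indexed by $n$, satisfies the *$(\alpha,\gamma)$-conditions* if

- $\|G\|\lesssim n^\gamma$,
- $\|B\|_1,\|B\|_\infty,\|b\|_1,\|c\|_1\lesssim1$,
- $\sigma^2:=\|\nabla h(0)\|^2\gtrsim n^{\alpha+\gamma}$, and
- $F(0)-f^*\le n^{o(1)}$.

The *field strength* of a design is $S(\theta)=\max(\|G_\theta b\|_\infty,\|G_\theta^Tc\|_\infty)$. A design is *non-resonant* if $S(\theta)\le n^{o(1)}$.

These are the conditions of [1], except that the last one is slightly weaker. Theorem 1 of [1] also assumes that $\alpha>1/4$, that $\gamma<3\alpha$, that gradient descent does not fail, and that all iterates are non-resonant. We count $\theta_0$ as an iterate, as the proof in [1] requires. That theorem uses a step size $O(n^{\alpha-3\gamma-1})$ and reaches accuracy $\varepsilon$ in $\Theta(n^{1+2(\gamma-\alpha)}\log(1/\varepsilon))$ steps.

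We always have $\sigma^2\lesssim S(0)^2\|G\|^2$ and $\sigma^2\lesssim nS(0)^4$. A non-resonant initial design therefore forces
$$\alpha\le\gamma\le1-\alpha.\tag{1}$$
In particular, the step count of [1] is at least of order $n\log(1/\varepsilon)$. Theorem 2 of [1] drops the non-resonance assumption when $\alpha>1/2$ and $\|G\|_{\max}\le n^{o(1)}$. However, the second condition makes $\theta_0$ non-resonant, so by (1) no family satisfies both.

Our first result contains Theorem 1 of [1] as a special case of part (a).

**Theorem 1.** *Consider a family that satisfies the $(\alpha,\gamma)$-conditions with $\alpha>0$ and has a non-resonant initial design. Let $0<\eta\le1/(4L\sigma^2)$ and $T\in\mathbb N\cup\{\infty\}$. Assume one of the following.*

*(a) For a fixed $\lambda<\alpha/2$, every nonsingular iterate $\theta_t$ with $t<T$ has $S(\theta_t)\le n^\lambda$.*

*(b) $\gamma<2\alpha$.*

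*(c) $\alpha+\gamma=1$ and $\|G\|_{\max}\le n^{o(1)}$.*

*Then gradient descent does not fail up to time $T$, and for all $t\le T$,*
$$F(\theta_t)-f^*\le(1-\mu\eta\sigma^2)^t\,(F(0)-f^*).\tag{2}$$
*In case (c), all iterates are non-resonant.*

Cases (b) and (c) assume nothing about the trajectory. With $\eta=1/(4L\sigma^2)$, the error shrinks by a factor $\varepsilon$ in $\lceil(4L/\mu)\log(1/\varepsilon)\rceil$ steps. The next result shows that neither $\gamma<2\alpha$ in (b) nor $\alpha>0$ can be relaxed.

**Theorem 2.** *Let $\alpha\ge0$, $\gamma>0$ and $2\alpha\le\gamma\le1-\alpha$. There is a family that satisfies the $(\alpha,\gamma)$-conditions, has a non-resonant initial design and has $\min F=f^*=0$, with the following property. For every step size $0<\eta\le\sigma^{-3}$, gradient descent never fails and has $F(\theta_t)\ge1/2$ for all $t$. If $\alpha=0$, all iterates are moreover non-resonant.*

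These families have $\sigma^2\asymp n^{\alpha+\gamma}$, so the range $\eta\le\sigma^{-3}$ includes the step sizes of [1].

We next consider the two random ensembles introduced in [1].

**Problem 1.** The entries of $G$ are independent standard Gaussians, and $\gamma=1/2$.

**Problem 2.** $G=Q\,\mathrm{diag}(d)R^T$, where $Q,R$ are independent Haar orthogonal matrices. The vector $d$ is positive, with $\|d\|\asymp n$ and $\|d\|_\infty\lesssim n^\gamma$ for a fixed $\gamma\in[1/2,1)$.

In [1], the conditions on $\sigma$ and $h(0)$ are checked in expectation, non-resonance remains an assumption, and $\gamma<3/4$ is needed. Theorem 1(c) removes these three restrictions.

**Proposition 1.** *Draw $G$ from Problem 1 or 2. Let $k=1$ and $B=I$, let $f$ be fixed, and let $\|b\|_1,\|b\|_\infty,\|c\|_1,\|c\|_\infty\asymp1$. Then w.h.p. $\sigma^2\asymp n$ and the hypotheses of Theorem 1(c) hold with $\alpha=1-\gamma$.*

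Our last theorem allows many overlaps. The source and the detectors are now placed outside the design region.

**Theorem 3.** *Draw $G$ from Problem 1 or 2, and put $r=n^{2-2\gamma}/\log^{20}n$. Let $B$ consist of the first $m\asymp n$ columns of $I_n$. Let $b$ be a unit vector and let $C$ have orthonormal columns, with both vanishing in the first $m$ rows. Suppose that $b,C,f$ are deterministic, $k\le r$ and $\|h^*\|^2\le r$.*

*For every sufficiently small constant $\kappa>0$, the following holds w.h.p. Gradient descent with $\eta=\kappa/n$ never fails, and for all $t\ge0$,*
$$F(\theta_t)-f^*\le(1-\Omega(\kappa))^t(F(0)-f^*),\qquad \|B^TG_{\theta_t}b\|_\infty\le2\log n .$$

For Problem 1 this allows $k=n/\log^{20}n$. This is optimal up to the logarithm, since for $k>m$ the range of $h$ has measure zero. For Problem 2, the next result shows that the exponent $2-2\gamma$ cannot be raised, unless one admits exponentially large designs or fields.

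**Proposition 2.** *Let $m=\lfloor n/2\rfloor$ and $\gamma\in[1/2,1)$. There are a spectrum $d$ in Problem 2 and a number $k\asymp n^{2-2\gamma}$ with the following property. For $B,b,C$ as in Theorem 3 and any fixed unit vector $h^*$, w.h.p. every design with $\|h(\theta)-h^*\|\le1/4$ has $\|\mathrm{diag}(B\theta)G_\theta b\|\ge e^n/4-1$.*

## IV. Detailed proofs

Throughout, $g\asymp n^\gamma$ is an upper bound on $\|G\|$, and $\rho^2=F(0)-f^*$. We assume $\rho>0$, since otherwise the iterates do not move.

### A. Convergence of gradient descent

We begin with two elementary facts.

**Lemma 1.** *If $g\|B\theta\|_\infty\le1/2$, then $G_\theta$ exists and $\|G_\theta\|\le2g$. For nonsingular designs $\theta,\tilde\theta$ and $E=\mathrm{diag}(B(\tilde\theta-\theta))$,*
$$G_{\tilde\theta}-G_\theta=-G_{\tilde\theta}EG_\theta=-G_\theta EG_{\tilde\theta}=-G_\theta EG_\theta+G_\theta EG_{\tilde\theta}EG_\theta.\tag{3}$$

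*Proof.* The first claim follows from the Neumann series. The first two equalities in (3) are the resolvent identity, and substituting one into the other gives the third. $\square$

**Lemma 2.** *Let $P$ be symmetric with spectrum in $[\sigma^2,\Lambda\sigma^2]$. Let $0<\eta\le1/(4L\Lambda^2\sigma^2)$ and $q=1-\mu\eta\sigma^2$.*

*(a) If $z=\nabla f(h)$ and $h^+=h-\eta Pz+e$ with $\|e\|\le\eta\sigma^2\|z\|/4$, then $f(h^+)-f^*\le q(f(h)-f^*)$.*

*(b) If $f(h_s)-f^*\le q^s\rho^2$ for all $s\le t$, then $z_s=\nabla f(h_s)$ satisfies*
$$\|z_s\|\lesssim\rho q^{s/2},\qquad \eta\sum_{s\le t}\|z_s\|\lesssim\rho/\sigma^2.\tag{4}$$

*Proof.* (a) We have $z^T(h^+-h)\le-\frac34\eta\sigma^2\|z\|^2$ and $\|h^+-h\|\le\frac54\Lambda\eta\sigma^2\|z\|$. Smoothness gives $f(h^+)\le f(h)-\frac12\eta\sigma^2\|z\|^2$. Strong convexity gives $\|z\|^2\ge2\mu(f(h)-f^*)$.

(b) Use $\|z_s\|^2\le2L(f(h_s)-f^*)$ and $1-\sqrt q\ge\mu\eta\sigma^2/2$. $\square$

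The next lemma turns a bound on the fields up to time $t$ into control of the design at time $t+1$. It tracks both the $l^2$ and the $l^\infty$ norm of the design.

**Lemma 3.** *Assume the $(\alpha,\gamma)$-conditions and $\eta\le1/(4L\sigma^2)$. Let $K=K_n$ satisfy $gK^2\rho=o(\sigma^2)$. Suppose that $\theta_0,\dots,\theta_t$ are nonsingular, with field strength at most $K$. Then for every $s\le t+1$ the design $\theta_s$ is nonsingular, $\|G_{\theta_s}\|\le2g$, inequality (2) holds at time $s$, and*
$$\|\theta_s\|\lesssim\rho/\sigma,\qquad\|\theta_s\|_\infty\lesssim K^2\rho/\sigma^2.\tag{5}$$
*The implied constants do not depend on $K$.*

*Proof.* Note that $\|B\|^2\le\|B\|_1\|B\|_\infty\lesssim1$. Put
$$x_s=G_{\theta_s}b,\quad y_s=G_{\theta_s}^Tc,\quad v_s=B^T(x_s\odot y_s),\quad z_s=f'(h(\theta_s)).$$
Then $\theta_{s+1}=\theta_s+\eta z_sv_s$ and $\|v_0\|=\sigma$.

Fix $s\le t$. Assume inductively that (2) holds up to time $s$ and that $\|v_j\|\le2\sigma$ for $j<s$. By (4), $\|\theta_s\|\lesssim\rho/\sigma$. Since $\|v_j\|_\infty\lesssim K^2$ for $j\le s$, (4) also gives $\|\theta_j\|_\infty\lesssim K^2\rho/\sigma^2=o(1/g)$ for $j\le s+1$. Lemma 1 therefore applies to these designs.

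By (3), $x_s-x_0=-G_{\theta_s}(B\theta_s\odot x_0)$, which has norm $O(gK\rho/\sigma)$. The same bound holds for $y_s-y_0$. Hence
$$\|v_s-v_0\|\lesssim K(\|x_s-x_0\|+\|y_s-y_0\|)\lesssim gK^2\rho/\sigma=o(\sigma).$$
In particular $\|v_s\|\le2\sigma$, and so $\|\theta_{s+1}\|\lesssim\rho/\sigma$.

With $E=\mathrm{diag}(\eta z_sBv_s)$, equation (3) gives
$$h(\theta_{s+1})-h(\theta_s)=-\eta z_s\|v_s\|^2+(Ey_s)^TG_{\theta_{s+1}}(Ex_s).$$
The last term is $O(gK^2\eta^2z_s^2\sigma^2)$. This is $o(\eta\sigma^2|z_s|)$, because $\eta|z_s|\lesssim\rho/\sigma^2$. Lemma 2(a) with $P=\sigma^2$ now gives (2) at time $s+1$. $\square$

**Theorem 1 (restated).** *For $\alpha>0$, a non-resonant initial design and $\eta\le 1/(4L\sigma^2)$, each of (a), (b), (c) excludes failure and implies (2). In case (c) the iterates are non-resonant.*

*Proof.* (a) Apply Lemma 3 inductively with $K=\max(n^\lambda,S(0))$. This is allowed because $gK^2\rho/\sigma^2\le K^2n^{-\alpha+o(1)}\to0$.

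(b) Take $K=S(0)(1+c_1g\rho/\sigma)$, where $c_1$ is a large constant. Then
$$gK^2\rho/\sigma^2\le n^{o(1)}\left(g/\sigma^2+g^3/\sigma^4\right)\le n^{o(1)}\left(n^{-\alpha}+n^{\gamma-2\alpha}\right)\to0 .$$
Suppose that the field strength is at most $K$ up to time $t$. Lemma 3 gives
$$\|x_{t+1}-x_0\|_\infty\le\|G_{\theta_{t+1}}(B\theta_{t+1}\odot x_0)\|\lesssim gS(0)\rho/\sigma,$$
and likewise for $y_{t+1}$. The constant does not depend on $c_1$. For large $c_1$ we get $S(\theta_{t+1})\le K$, which continues the induction.

(c) Take $K=n^{\alpha/4}$, so that $gK^2\rho/\sigma^2\le n^{-\alpha/2+o(1)}$. Suppose that the field strength is at most $K$ up to time $t$, and put $D=\mathrm{diag}(B\theta_{t+1})$. By (5) and $\sigma^2\gtrsim n$,
$$\|GD\|\le n^{-\alpha/3},\qquad \|GD\|_\infty\le\|G\|_{\max}\sqrt n\,\|B\theta_{t+1}\|\le n^{o(1)} .$$
Iterating $x_{t+1}=x_0-GDx_{t+1}$ a fixed number $p=\lceil3/\alpha\rceil$ of times yields
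$$x_{t+1}=\sum_{j<p}(-GD)^jx_0+(-GD)^px_{t+1}.$$
The sum has $l^\infty$ norm $n^{o(1)}$. The remainder has $l^2$ norm $O(g/n)=O(1)$. The same argument applies to $y_{t+1}$, with $G^T$ in place of $G$. Thus $S(\theta_{t+1})\le n^{o(1)}\le K$, uniformly in $t$. $\square$

### B. Problems that trap gradient descent

We first show how to realize certain polynomials as the overlap $h$.

**Lemma 4.** *Let $1\le\nu\le N\le n/100$ be integers, let $K\ge1$ and let $g\ge K\sqrt N$. Let $H(a,u)$ be a sum of at most seven monomials*
$$\lambda\,(g/N)^{i-1}a^iu^j,\qquad|\lambda|\le K,\quad1\le i\le3,\quad0\le j\le\nu+1,$$
*where $j=0$ if $i=1$. There is a system of state size $n$, with parameters $\theta^{(0)},\dots,\theta^{(N)}$ and no singular design, for which*
$$h(\theta)=H\Big(\sum_{p=1}^N\theta^{(p)},\ g\theta^{(0)}/\nu\Big).$$
*It satisfies $\|G\|\lesssim g$, $S(0)\le K$ and $\|B\|_1,\|B\|_\infty,\|b\|_1,\|c\|_1\lesssim1$.*

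*Proof.* Call the coordinates of the state *sites*. Take a source site and a detector site, and let $b,c$ be their indicator vectors.

For each monomial, take a chain of $i+j$ nodes on new sites. Of these nodes, $i$ are blocks of $N$ sites, on which $B\theta$ equals $(\theta^{(1)},\dots,\theta^{(N)})$. The other $j$ are single sites, on which $B\theta$ equals $\theta^{(0)}/\nu$. The first and last nodes are blocks. All remaining rows of $B$ vanish, so $B$ has bounded row and column sums.

Let $e_1,\dots,e_{i+j}$ be the unit-normalized indicators of the nodes of a chain. Let $\Gamma$ be the sum over all chains of
$$(-1)^{i+j}\lambda\sqrt N\,e_1b^T+g\sum_{p<i+j}e_{p+1}e_p^T+\sqrt N\,c\,e_{i+j}^T .$$
Then $\|\Gamma\|\lesssim g$. For $D=\mathrm{diag}(B\theta)$, the matrix $\Gamma D$ is nilpotent. Also, $e_p^TDe_p$ equals $a/N$ on a block and $u/g$ on a single site, where $a,u$ are the two arguments of $H$ above. In the finite Neumann series for $c^T(I+\Gamma D)^{-1}\Gamma b$, each chain therefore contributes
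$$\lambda Ng^{i+j-1}(a/N)^i(u/g)^j,$$
which is its monomial.

To obtain an invertible matrix, duplicate the sites and set $G=\begin{pmatrix}\Gamma&I\\ I&0\end{pmatrix}$. This uses at most $100N$ sites, and we pad with an identity block to reach size $n$. The state is then $x=(I+\Gamma D)^{-1}\Gamma b$ on the original sites and $b-Dx$ on their copies. The adjoint state has the same form, with $\Gamma^T$ and $c$. The claims follow. $\square$

**Theorem 2 (restated).** *For $\alpha\ge0$, $\gamma>0$ and $2\alpha\le\gamma\le1-\alpha$, some family satisfying the $(\alpha,\gamma)$-conditions, with a non-resonant initial design and $\min F=0$, keeps $F(\theta_t)\ge1/2$ whenever $\eta\le\sigma^{-3}$. For $\alpha=0$ its iterates are non-resonant.*

*Proof.* Take $f(h)=(h-4)^2/2$ and $N=\lfloor n^{\alpha+\gamma}/100\rfloor$. In both constructions below, $h=a$ up to terms of higher degree. Hence $F(0)=8$ and $\sigma^2=N$. Write $\omega=\eta N(4-h)$. As long as $0\le h\le3$, we have $F\ge 1/2$ and $\eta N\le\omega\le4N^{-1/2}$.

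*The case $\alpha=0$.* Apply Lemma 4 with $g=N$, $K=2$ and $\nu=1$ to obtain $h=a(1-a)^2$. This cubic takes the value $4$. One step maps $a$ to $a+\omega(1-a)(1-3a)$, so $a$ stays in $[0,1/3]$, where $0\le h\le1$. The parameters $\theta^{(1)},\dots,\theta^{(N)}$ all equal $a/N$. Along a chain, the field on each block is $-a$ times the field on the preceding block, and similarly for the adjoint field in reverse order. Thus $S(\theta_t)\lesssim1$.

*The case $\alpha>0$.* Take $g=N^{2/3}$, which is at most $n^\gamma$ because $\gamma\ge2\alpha$. Put
$$\nu=\lceil\sqrt{\log N}\,\rceil,\quad M=N^{1/\nu},\quad K=16\nu^2M,\quad\beta=\nu^2M^2N^{-1/3},\quad w=u/M .$$
Then $K=n^{o(1)}$ and $\beta=N^{-1/3+o(1)}$. Lemma 4 allows the monomial $a^iw^j$ any coefficient of modulus at most $KN^{-(i-1)/3}M^j$. Since $M^\nu=N$, it realizes
$$h=a+\beta a^2(2w-w^2)+8a^2(1-a)\psi(w),\qquad\psi(w)=w^\nu(\nu+1-\nu w).$$
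The point $(a,w)=(4,0)$ has $F=0$. On the square $[0,1]^2$ we have $0\le h\le3$, so it suffices to show that the iterates stay in this square.

We have $\psi'(w)=\nu(\nu+1)w^{\nu-1}(1-w)$, so $\psi$ increases from $0$ to $1$ on $[0,1]$. Since $(g/(\nu M))^2=N/\beta$, one step reads
$$
\begin{aligned}
a^+&=a+\omega\left[1+2\beta a(2w-w^2)+8a(2-3a)\psi(w)\right],\\
w^+&=w+\omega(1-w)\left[2a^2+8\beta^{-1}a^2(1-a)\nu(\nu+1)w^{\nu-1}\right].
\end{aligned}
$$
On the square, $\omega$ times the second bracket lies between $0$ and $O(N^{-1/6})$. Hence $w\le w^+\le1$. The first bracket has modulus at most $10$, and it is at least $1$ when $a\le2/3$. Thus $a$ increases past $1/2$ in steps of size $o(1)$. The values of $\omega$ sum to at least $1/100$ over the steps starting in $a\in[1/8,1/4]$, and also over those starting in $(1/4,1/2]$.

In the first of these intervals, $w^+-w\ge\omega/64$ as long as $w\le1/2$. So $w\ge10^{-4}$ once $a>1/4$.

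In the second interval, suppose that $\psi(w)<1/2$ throughout. Since $\psi'\le\nu(\nu+1)$, we have $(1-w)\nu(\nu+1)\ge1/2$. Therefore
$$w^+-w\gtrsim\omega\beta^{-1}10^{-4\nu}=\omega N^{1/3-o(1)}.$$
Summing contradicts $w\le1$. Hence $\psi(w)\ge1/2$ from the time $a$ first exceeds $1/2$.

From then on, whenever $a\in[0.9,1]$ the first bracket is at most $1+2\beta-2.52<0$. It is positive for $a\le2/3$, and each step changes $a$ by $o(1)$. So $a$ never leaves $[0,1]$. $\square$

### C. Random problems with one overlap

We use the following standard facts. For (a) and (c), see [12, Chapters 3–6]. For (b), see [11, Theorem 5.17].

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) Let $M$ be a fixed matrix, let $u$ be uniform on the unit sphere of $\mathbb R^p$, and let $\chi$ be standard Gaussian in $\mathbb R^p$. Each of $\sqrt p\,\|Mu\|$ and $\|M\chi\|$ differs from $\|M\|_F$ by more than $t\|M\|$ with probability $O(e^{-c_0t^2})$.*

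*(b) Give $SO(m)\times SO(m)$ the Haar measure and the Frobenius metric. A 1-Lipschitz function differs from its mean by at least $t$ with probability at most $2e^{-c_0mt^2}$.*

*(c) There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|P\|\le2\max_{z\in\mathcal N}|z^TPz|$ for all symmetric $P$.*

Applying (b) to the distance from a set gives the form we need. If two events are at distance at least $t$, then one of them has probability at most $2e^{-c_0mt^2/4}$.

In Problem 1, w.h.p. $\|G\|\lesssim\sqrt n$ and $\|G\|_F\asymp n$ [12]. Conditioning on the singular values thus reduces it to Problem 2, which is the only case we treat below. For a fixed unit vector $u$, the direction of $Gu$ is uniform and independent of its length. By Lemma 5(a),
$$\|Gu\|=(1\pm0.01)\,\|d\|/\sqrt n\quad\text{except with probability }e^{-\Omega(n^{2-2\gamma})}.\tag{6}$$
The same statements hold for $G^T$.

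**Proposition 1 (restated).** *In Problems 1 and 2 with $k=1$ and $B=I$, w.h.p. $\sigma^2\asymp n$ and Theorem 1(c) applies.*

*Proof.* By (6) and Lemma 5(a), each entry of $G$ has modulus at most $\ell$ w.h.p. A union bound gives $\|G\|_{\max}\le\ell$. It follows that $S(0)\lesssim\ell$, $|h(0)|\lesssim\ell$ and $\rho\lesssim\ell$.

It remains to estimate $\sigma=\|x\odot y\|$, where $x=Gb$ and $y=G^Tc$. We may take $b,c$ to be unit vectors. Replace $G$ by $O_1GO_2^T$, where $O_1,O_2$ are independent and Haar distributed on the orthogonal matrices fixing $c$ and $b$ respectively. This preserves the law of $G$. It rotates the component of $x$ orthogonal to $c$ and the component of $y$ orthogonal to $b$, independently. Both components have length $\asymp\sqrt n$ w.h.p. We may therefore write
$$x=h(0)c+s(I-cc^T)\chi,\qquad y=h(0)b+s'(I-bb^T)\chi',$$
where $\chi,\chi'$ are independent standard Gaussian vectors and $s,s'\asymp1$ w.h.p.

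W.h.p., each of $\|x-s\chi\|$, $\|y-s'\chi'\|$, $\|\chi\|_\infty$ and $\|y\|_\infty$ is $O(\ell)$. Hence $\sigma=ss'\|\chi\odot\chi'\|+O(\ell^2)$. Lemma 5(a) with $M=\mathrm{diag}(\chi)$ gives $\|\chi\odot\chi'\|=\|\chi\|+O(\ell^2)\asymp\sqrt n$ w.h.p. $\square$

### D. Random problems with many overlaps

We now work in the setting of Theorem 3. Let $\bar G$ be drawn from the ensemble, and let $U,V$ be independent Haar matrices in $SO(m)$. The matrix $\mathrm{diag}(U,I)\,\bar G\,\mathrm{diag}(V,I)^T$ has the same law as $\bar G$, and we use it as $G$. Put $\bar x=B^T\bar Gb$, $\bar Y=B^T\bar G^TC$ and $\bar W=B^T\bar GB$. Since $b$ and $C$ vanish on the design region,
$$x_0:=B^TGb=U\bar x,\qquad Y_0:=B^TG^TC=V\bar Y,\qquad W:=B^TGB=U\bar WV^T.\tag{7}$$
Moreover $h(0)$, $z_0=\nabla f(h(0))$ and $\rho$ do not depend on $(U,V)$. Set $\tau=\rho/n$ and $J=Y_0^T\mathrm{diag}(x_0)$.

**Lemma 6.** *(a) W.h.p. over $\bar G$, the norm of $\bar x$ and all $k$ singular values of $\bar Y$ are $\asymp\sqrt n$, and*
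$$g\tau\lesssim\ell^{-10}.\tag{8}$$

*(b) Fix such a $\bar G$. There are deterministic $\sigma^2\asymp n$ and $\Lambda\asymp1$ for which the following event $\mathcal E_0$ holds w.h.p. over $(U,V)$:*

- *$\|x_0\|_\infty\le\ell$ and $\|Y_0z_0\|_\infty\le\ell\rho$;*
- *every row of $Y_0$ has norm $O(\sqrt n\,\ell^{-10})$;*
- *the spectrum of $JJ^T$ lies in $[\sigma^2,\Lambda\sigma^2]$.*

*Proof.* See Appendix A. $\square$

From now on $\bar G$ is fixed, and probabilities refer to $(U,V)$. Choose $\kappa$ so that $\eta\le1/(4L\Lambda^2\sigma^2)$, and let $q=1-\mu\eta\sigma^2$.

For a design with $g\|\theta\|_\infty\le1/2$, define
$$x=B^TG_\theta b,\qquad Y=B^TG_\theta^TC,\qquad z=\nabla f(h(\theta)),\qquad y=Yz .$$
Then $\nabla F=-x\odot y$, and (3) gives
$$\xi:=x-x_0=-W(\theta\odot x),\quad\ \zeta:=y-Y_0z=-W^T(\theta\odot y),\quad\ h=h(0)-Y_0^T(\theta\odot x).\tag{9}$$
For two such designs $\theta,\tilde\theta$ and $E=\mathrm{diag}(\tilde\theta-\theta)$, it also gives
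$$\|\tilde x-x\|\le2g\|Ex\|,\qquad\|\tilde Y-Y\|\le2g\|EY\|,\qquad\tilde h-h=-\tilde Y^TEx.\tag{10}$$
In particular, $\|x\|,\|Y\|\lesssim\sqrt n$.

Call such a design *tame* if
$$\|\xi\|_\infty\le1/\ell\qquad\text{and}\qquad\|y\|_\infty\le\ell^2\rho .$$
Call it *almost tame* if these bounds hold with an extra factor $2$. A subscript $t$ denotes evaluation at $\theta_t$. Let $T=\lceil\ell/(\mu\eta\sigma^2)\rceil$, so that $T\lesssim\ell$ and $q^T\le1/n$.

We first show that tameness up to time $T$ is enough.

**Lemma 7.** *Assume $\mathcal E_0$.*

*(a) If $t\le T$ and $\theta_0,\dots,\theta_t$ are tame, then for all integers $s\le t+1$,*
$$F(\theta_s)-f^*\le q^s\rho^2,\qquad\|\theta_s\|\lesssim\rho/\sqrt n,\qquad\|\theta_s\|_\infty\lesssim\ell^4\tau .$$

*(b) If $\theta_0,\dots,\theta_T$ are tame, then the conclusions of Theorem 3 hold.*

*Proof.* Consider any step for which
$$\|\xi_s\|_\infty\le2/\ell,\qquad\|\theta_s\|_\infty,\ \|\theta_{s+1}\|_\infty\lesssim\ell^4\tau.\tag{11}$$
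By (8), both designs satisfy $g\|\theta\|_\infty\le1/2$. By (10), for $j\in\{s,s+1\}$,
$$\|Y_j^T\mathrm{diag}(x_s)-J\|\le\|Y_j\|\|\xi_s\|_\infty+\|Y_j-Y_0\|\|x_0\|_\infty\lesssim\sqrt n\,(\ell^{-1}+g\tau\ell^5)=o(\sqrt n).$$
We have $\theta_{s+1}-\theta_s=\eta\,\mathrm{diag}(x_s)Y_sz_s$, so (10) gives
$$h_{s+1}-h_s=-\eta\,Y_{s+1}^T\mathrm{diag}(x_s)^2\,Y_sz_s=-\eta JJ^Tz_s+e,\qquad\|e\|=o(\eta n\|z_s\|).$$
By Lemma 2(a), such a step multiplies $F-f^*$ by at most $q$. It also satisfies $\|\theta_{s+1}-\theta_s\|\lesssim\eta\sqrt n\,\|z_s\|$.

(a) A step from a tame design has $l^\infty$ length at most $\eta\|x\|_\infty\|y\|_\infty\lesssim\ell^3\tau$. There are $O(\ell)$ steps, so (11) holds for each of them. The bound on $\|\theta_s\|$ follows from (4).

(b) Let $t\ge T$. Suppose that the cost bound and $\|\xi_s\|_\infty\le2/\ell$ hold for all $s\le t$. By (4),
$$\|\theta_{t+1}-\theta_T\|\le\eta\sum_{s=T}^t\|x_s\|_\infty\|Y_s\|\|z_s\|\lesssim n^{-1}\ell\sqrt n\,\rho\,q^{T/2}\le\ell\tau .$$
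So (11) holds for the step from $\theta_t$, with a constant independent of $t$, and the cost bound extends to time $t+1$. By (10) and (8), $\|x_{t+1}-x_T\|\lesssim g\tau\ell^2=o(1/\ell)$. Since $\theta_T$ is tame, $\|\xi_{t+1}\|_\infty\le2/\ell$. This continues the induction and also gives $\|x_t\|_\infty\le2\ell$ for all $t$. $\square$

To prove tameness, interpolate $\theta_t$ linearly between integer times. For $s$ in the grid $n^{-1}\mathbb Z\cap(0,T]$, let $\mathcal E_s$ be the event that $\mathcal E_0$ holds and the design is tame at every grid time up to $s$. Note that $\theta_0$ is tame on $\mathcal E_0$.

**Lemma 8.** *On $\mathcal E_{s-1/n}$, the design $\theta_s$ is defined and almost tame, with $\|\theta_s\|_\infty\lesssim\ell^4\tau$ and $\|z_s\|\lesssim\rho$.*

*Proof.* The iterates at all integer times below $s$ are tame. By Lemma 7(a) and convexity, $\|\theta_s\|_\infty\lesssim\ell^4\tau$ and $\|\theta_s\|\lesssim\rho/\sqrt n$.

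Between times $s-1/n$ and $s$, the design moves by $O(\ell^3\tau/n)$ in $l^\infty$. By (10) and (8), $x$ and $Y$ move by $O(n^{-1/2})$, and $h$ and $z$ move by $O(\ell^3\rho/n)$. In particular $\|\xi_s\|_\infty\le2/\ell$.

By (9), $h_s-h(0)=-J\theta_s-Y_0^T(\theta_s\odot\xi_s)$. This has norm $O(\rho)$, so $\|z_s\|\lesssim\rho$. It follows that $y=Yz$ moves by $O(\ell^3\rho/\sqrt n)$, and $\theta_s$ is almost tame. $\square$

The central estimate says that, for nearby realizations, the fields differ by much less than the thresholds in the definition of tameness.

**Lemma 9.** *Let $(U,V)$ and $(U',V')$ lie in $\mathcal E_{s-1/n}$, at distance at most $\ell/\sqrt n$. Then*
$$\|\xi_s-\xi_s'\|_\infty\lesssim\ell^{-2},\qquad\|y_s-y_s'\|_\infty\lesssim\ell\rho .$$

*Proof.* Write $\Delta$ for an unprimed quantity minus its primed counterpart. By (7),
$$\|\Delta x_0\|,\ \|\Delta Y_0\|\lesssim\ell,\qquad\|\Delta W\|\lesssim g\ell/\sqrt n .$$
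Consider either the time $s$ or an integer time below $s$. By Lemmas 7 and 8, both realizations then satisfy
$$\|\theta\|_\infty\lesssim\ell^4\tau,\quad\|\xi\|_\infty\lesssim\ell^{-1},\quad\|x\|_\infty\lesssim\ell,\quad\|y\|_\infty\lesssim\ell^2\rho,\quad\|z\|\lesssim\rho,\quad\|y\|\lesssim\sqrt n\,\rho .$$
Put $\delta=\|\Delta\theta\|/\tau$. We assume for now that $\delta\le\ell^7$, and verify this in the last step.

*The state.* By (9),
$$\Delta\xi=-\Delta W(\theta'\odot x')-W(\Delta\theta\odot x+\theta'\odot\Delta x).$$
Hence $\|\Delta\xi\|\lesssim g\tau(\ell^5+\ell\delta+\ell^4\|\Delta x\|)$. We substitute $\Delta x=\Delta x_0+\Delta\xi$ and use (8) to absorb the term in $\Delta\xi$. This gives
$$\|\Delta\xi\|\lesssim\ell^{-2},\qquad\|\Delta x\|\lesssim\ell.\tag{12}$$

*The overlaps.* Both realizations have the same $h(0)$. By (9), $\Delta h=-J\Delta\theta+e$, where
$$e=-Y_0^T(\Delta\theta\odot\xi)-Y_0^T(\theta'\odot\Delta x)-(\Delta Y_0)^T(\theta'\odot x').$$
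Therefore
$$\|e\|\lesssim\sqrt n\,\tau(\delta/\ell+\ell^5),\qquad\|\Delta z\|\lesssim\sqrt n\,\tau(\delta+\ell^5).\tag{13}$$

*The adjoint state.* We have $\Delta y=Y_0\Delta z+(\Delta Y_0)z'+\Delta\zeta$. Since $n\tau=\rho$, this gives $\|\Delta y\|\lesssim\ell^7\rho+\|\Delta\zeta\|$. Expanding $\Delta\zeta$ in the same way as $\Delta\xi$ gives
$$\|\Delta\zeta\|\lesssim g\tau\left(\ell^5\rho+\ell^2\delta\rho+\ell^4\|\Delta y\|\right).$$
By (8), we conclude that $\|\Delta\zeta\|\lesssim\ell\rho$. Hence
$$\|\Delta y-Y_0\Delta z\|\lesssim\ell\rho.\tag{14}$$
The row bound in $\mathcal E_0$ and (13) give $\|Y_0\Delta z\|_\infty\lesssim\rho$. So (12) and (14) prove the lemma, provided that $\delta\le\ell^7$ at time $s$.

*The design.* Let $t<s$ be an integer with $\delta_t\le\ell^7$. At time $t$,
$$\Delta(x\odot y)=J^T\Delta z+\xi\odot Y_0\Delta z+x\odot(\Delta y-Y_0\Delta z)+\Delta x\odot y' .$$
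By (12)–(14), the last three terms have total norm $O(\rho(\delta_t/\ell+\ell^4))$. Also,
$$\Delta z=\nabla f(h'-J\Delta\theta_t)-\nabla f(h')+O(\|e\|).$$
Define $\Phi(u)=u+\eta J^T\nabla f(h'-Ju)$. The two displays above, together with (13), give
$$\Delta\theta_{t+1}=\Phi(\Delta\theta_t)-\Phi(0)+O\big(\tau(\delta_t/\ell+\ell^5)\big).$$
The map $\Phi$ is a gradient step for the convex function $u\mapsto f(h'-Ju)$. Since $\eta L\|J\|^2\le1$, it is 1-Lipschitz. Thus
$$\delta_{t+1}\le(1+O(1/\ell))\,\delta_t+O(\ell^5).$$
We have $\delta_0=0$ and $T\lesssim\ell$. By induction, $\delta_t\lesssim\ell^6$ for all integers $t\le\lceil s\rceil$, so the assumption $\delta_t\le\ell^7$ persists. By convexity it also holds at time $s$. $\square$

**Theorem 3 (restated).** *If $k\le r$ and $\|h^*\|^2\le r$, then w.h.p. gradient descent with $\eta=\kappa/n$ never fails, converges to $f^*$ at rate $1-\Omega(\kappa)$, and keeps the state bounded by $2\ell$ on the design region.*

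*Proof.* By Lemma 7(b), it suffices to show that $\mathcal E_T$ holds w.h.p.

Fix $i\le m$. Let $\Sigma\in SO(m)$ be a diagonal matrix of signs with $\Sigma_{ii}=-1$. Substitution in (7) and (9) shows two symmetries.

- Replacing $(U,\theta)$ by $(\Sigma U,\Sigma\theta)$ sends $(x,\xi,y,h)$ to $(\Sigma x,\Sigma\xi,y,h)$.
- Replacing $(V,\theta)$ by $(\Sigma V,\Sigma\theta)$ sends $(x,\xi,y,h)$ to $(x,\xi,\Sigma y,h)$.

In both cases the gradient $-x\odot y$ is multiplied by $\Sigma$. Hence each of the maps $U\mapsto\Sigma U$ and $V\mapsto\Sigma V$ replaces the trajectory $\theta_s$ by $\Sigma\theta_s$. Both maps preserve the Haar measure and every event $\mathcal E_s$.

Let $\mathcal E=\mathcal E_{s-1/n}$, and suppose that $\mathbb P(\mathcal E)\ge1/2$. By the first symmetry, the event $\mathcal E\cap\{(\xi_s)_i\le0\}$ has probability at least $1/4$. By Lemma 9, its distance from $\mathcal E\cap\{(\xi_s)_i>1/\ell\}$ is at least $\ell/\sqrt n$. By Lemma 5(b) and $m\asymp n$, the latter event has probability at most $e^{-\Omega(\ell^2)}$.

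The same argument applies to $-(\xi_s)_i$. Using the second symmetry, it also applies to $\pm(y_s)_i$, with threshold $\ell^2\rho$. Hence
$$\mathbb P(\mathcal E_{s-1/n}\setminus\mathcal E_s)\le4m\,e^{-\Omega(\ell^2)} .$$
There are $nT$ grid times, and $\mathcal E_0$ holds w.h.p. By induction the condition $\mathbb P(\mathcal E)\ge1/2$ persists, and $\mathcal E_T$ holds w.h.p. $\square$

**Proposition 2 (restated).** *For a suitable spectrum and $k\asymp n^{2-2\gamma}$, w.h.p. a fixed unit target can be approached within $1/4$ only if $\|\mathrm{diag}(B\theta)G_\theta b\|\ge e^n/4-1$.*

*Proof.* Let $p=\lceil n^{2-2\gamma}/5\rceil$ and $k=2p\le n-m$. Let the first $p$ entries of $d$ equal $n^\gamma$, and let the others equal $e^{-n}$. Let $\mathcal V$ be the image under $C^T$ of the span of the first $p$ columns of $Q$. This is a uniformly random $p$-dimensional subspace of $\mathbb R^{2p}$. By Lemma 5(a), w.h.p. $\mathrm{dist}(h^*,\mathcal V)\ge1/2$.

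For any design, $h(\theta)=C^TGu$ with $u=b-\mathrm{diag}(B\theta)G_\theta b$. So $\mathrm{dist}(h(\theta),\mathcal V)\le e^{-n}\|u\|$. If $\|h(\theta)-h^*\|\le1/4$, this forces $\|u\|\ge e^n/4$. $\square$

## V. Conclusion and open problems

Under the conditions of [1], a non-resonant initial design guarantees global convergence for all small step sizes exactly when $\gamma<2\alpha$. Random systems do better than this worst case. For them gradient descent converges for every $\gamma<1$, at a rate independent of $n$, and it can fit a nearly optimal number of overlaps.

Several questions remain. Theorem 2 concerns small step sizes, so a carefully chosen large step might succeed beyond the threshold. We have not optimized the logarithmic factor in Theorem 3, and we do not know whether a constant fraction of $n$ overlaps can be fitted. Finally, our symmetry argument rotates the two sides of $G$ independently. Reciprocal systems, where $A=A^T$, and discretized wave operators would need a different argument.

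## Appendix A: Proof of Lemma 6

(a) Fix a unit vector $z\in\mathbb R^k$. Apply (6) to $\bar G^TCz$, and apply Lemma 5(a) with $M=B^T$ to its direction. This gives
$$\|\bar Yz\|=(1\pm0.03)\,\lambda,\qquad\lambda=\|d\|\sqrt m/n\asymp\sqrt n,$$
except with probability $e^{-\Omega(n^{2-2\gamma})}$. Since $k=o(n^{2-2\gamma})$, we may take a union bound over the set $\mathcal N$ of Lemma 5(c). It yields $\|\lambda^{-2}\bar Y^T\bar Y-I\|\le1/2$ w.h.p. The same estimate for the single vector $\bar Gb$ gives $\|\bar x\|\asymp\sqrt n$.

Next apply Lemma 5(a), with $M=C^T$ and $t=\ell$, to the direction of $\bar Gb$. It gives $\|h(0)\|\lesssim\sqrt k+\ell\lesssim\sqrt r$ w.h.p. Hence $\rho^2\le\frac L2\|h(0)-h^*\|^2\lesssim r$, and
$$g\tau\lesssim n^{\gamma-1}\sqrt r=\ell^{-10}.$$

(b) Each row of $U$ or $V$ is uniform on the unit sphere of $\mathbb R^m$. Apply Lemma 5(a) to these rows, with $M$ equal to $\bar x^T$, $(\bar Yz_0)^T$ or $\bar Y^T$, and with $t$ a small constant times $\ell$. Recall that $\|z_0\|\lesssim\rho$. A union bound over the rows gives $\|x_0\|_\infty\le\ell$ and $\|Y_0z_0\|_\infty\le\ell\rho$ w.h.p. It also bounds the row norms of $Y_0$ by $O(\sqrt k+\ell)=O(\sqrt n\,\ell^{-10})$.

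Finally, condition on $U$ with $\|x_0\|_\infty\le\ell$. For a fixed unit vector $u$ in the column space of $\bar Y$, Lemma 5(a) gives
$$\|\mathrm{diag}(x_0)Vu\|=(1\pm0.01)\,\|\bar x\|/\sqrt m,$$
except with probability $e^{-\Omega(n/\ell^2)}$. That space has dimension $k\le n/\ell^{20}$. By Lemma 5(c) and a union bound, w.h.p. $\|\mathrm{diag}(x_0)Vu\|\asymp1$ for all its unit vectors $u$. Therefore
$$\|J^Tz\|=\|\mathrm{diag}(x_0)V\bar Yz\|\asymp\sqrt n\,\|z\|\qquad\text{for all }z\in\mathbb R^k,$$
which is the claim about the spectrum of $JJ^T$. $\square$
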